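\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\C{{\mathbb C}}
\newcommand\D{{\mathbb D}}
\newcommand\N{{\mathbb N}}
\newcommand\R{{\mathbb R}}
\newcommand\T{{\mathbb T}}
\newcommand\Z{{\mathbb Z}}
\newcommand\M{{\mathcal M}}
\newcommand\cP{{\mathcal P}}
\newcommand\sD{{\mathsf D}}
\newcommand\ri{{\rm i}}
\newcommand\eps{\varepsilon}
\newcommand\Jfin{J_{\rm fin}}
\newcommand\Sfin{\Sigma_{\rm fin}}
\newcommand\Sin{S^{\rm in}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{\bf A Random Jacobi Operator with Spectrum Invisible to Finite Sections and Periodic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
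\maketitle

\begin{quote}\footnotesize
{\sc Abstract.} We construct a bounded non-selfadjoint tridiagonal operator, with independent entries that are identically distributed along each diagonal, whose almost sure spectrum contains an open disk that no finite or periodic approximation detects. No finite Jacobi matrix with entries from the same sets has an eigenvalue in the disk, and no periodic operator with such entries has spectrum there. The superdiagonal is $1$, the subdiagonal takes finitely many values of modulus one, and the main diagonal ranges over a countably infinite compact set. So periodic spectra need not be dense in the spectrum of a pseudoergodic Jacobi operator, and the theorem of Chandler-Wilde and Lindner on the absence of spectral pollution has no counterpart for spectral inclusion, even for complex symmetric operators. It follows that the almost sure spectrum depends discontinuously on the sets of entries and cannot be computed with error control from approximations to them. It also follows that, already for finite sets of entries, the norm of the inverse has no bound in terms of the norm of the operator and the distance from $0$ to the spectrum.
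\end{quote}

\section{Introduction and Main Results}

Is the spectrum of a random tridiagonal operator determined by the eigenvalues of finite matrices? We consider this question for the Jacobi operators
\begin{equation}\label{eq:A}
(Ax)_j\ =\ u_jx_{j-1}+v_jx_j+x_{j+1},\qquad u_j\in U,\quad v_j\in V,
\end{equation}
on $\ell^2(\Z)$ and their compressions $A_+$ to $\ell^2(\N)$. Here $U\subset\T$ and $V\subset\C$ are nonempty and compact, $\T$ is the unit circle, and $\D$ will denote the open unit disk. A diagonal unitary transformation makes $A$ complex symmetric. The imbalance between the two off-diagonals, which makes finite Toeplitz matrices miss the spectrum of the infinite one, is therefore absent.

Suppose that the entries are drawn independently from fixed distributions with supports $U$ and $V$. Then $A$ and $A_+$ have, almost surely, one and the same spectrum $\Sigma$. Chandler-Wilde and Lindner \cite{CWL} proved that $\Sigma$ contains the eigenvalues of all finite sections, and that the pseudospectra of the finite sections converge to those of $A_+$. It remains to ask whether the eigenvalues fill $\Sigma$. We show that they need not, and that periodic boundary conditions do not help.

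{\bf Related work.} For selfadjoint random Schr\"odinger operators, the almost sure spectrum is the closure of the union of the spectra of the periodic realisations. This goes back to Kunz and Souillard \cite{KS} and to Kirsch and Martinelli \cite{KM}. Without selfadjointness, periodic spectra still provide the standard lower bounds for $\Sigma$; see \cite{Davies,TCE}. Chandler-Wilde, Chonchaiya and Lindner \cite{CCL1,CCL2} conjectured that periodic spectra and finite eigenvalues are dense in $\Sigma$ for the Feinberg--Zee matrix, which is the case $U=\{\pm1\}$, $V=\{0\}$. Results in support of this were obtained in \cite{CWD,Hagger,CWH}.

For pseudospectra, periodic approximation works in great generality, by a theorem of Colbrook \cite{Colbrook}. For the spectrum of a pseudoergodic tridiagonal operator, \cite{CCL3} gives computable inclusion sets that converge from outside. Density of the periodic spectra would supply matching bounds from inside, and with them an algorithm with error control. Kakutani's weighted shifts \cite{Halmos} show that the spectrum of a general tridiagonal operator is discontinuous, but they rely on a prescribed arrangement of the entries. In our setting every arrangement occurs and has to be controlled.

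{\bf Matrix notations.} Let $J(U,V)$ be the set of all operators \eqref{eq:A}, and let $\Jfin(U,V)$ be the set of all finite square matrices of the same form. We write $\Sfin(U,V)$ for the closure of the set of eigenvalues of all $F\in\Jfin(U,V)$. We write $\Sigma_\pi(U,V)$ for the closure of the union of the spectra of all periodic members of $J(U,V)$. Norms are $\ell^2$ operator norms.

{\bf Pseudoergodic operators.} Following Davies \cite{Davies}, we call $A$ or $A_+$ {\sl pseudoergodic} if every $F\in\Jfin(U,V)$ is a limit of its principal submatrices on intervals. In the random case this holds almost surely. We use the following results from \cite{CWL} (see Section 2, Theorem 3.3 and Proposition 4.10 there, with $W=\{1\}$ and $p=2$).

\begin{proposition}\label{prop:CWL}
{\bf a)} All pseudoergodic $A$ and $A_+$ over $U\subset\T$ and $V$ have the same spectrum $\Sigma(U,V)$. It contains $\Sfin(U,V)$ and $\Sigma_\pi(U,V)$.

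{\bf b)} We have $\lambda\notin\Sigma(U,V)$ iff the matrices $\lambda-F$, $F\in\Jfin(U,V)$, are invertible with uniformly bounded inverses. In that case $\sup_F\|(\lambda-F)^{-1}\|=\|(\lambda-A)^{-1}\|$ for every pseudoergodic $A$.
\end{proposition}

{\bf Main results.} The uniform bound in b) cannot be dropped, even if invertibility is required in a whole neighbourhood of $\lambda$.

\begin{theorem}\label{thm:main}
There are a finite set $U\subset\T$, a number $r>0$ and finite sets $V_0\subset V_1\subset\dots\subset\C$ with the following properties. The set $V:=\overline{\bigcup_kV_k}$ is compact and has finitely many accumulation points, and
\begin{itemize}\itemsep0mm
\item[{\bf a)}] $r\D\subset\Sigma(U,V)$;
\item[{\bf b)}] $r\D$ meets neither $\Sfin(U,V)$ nor $\Sigma_\pi(U,V)$;
\item[{\bf c)}] $r\D\cap\Sigma(U,V_k)=\varnothing$ for every $k$.
\end{itemize}
\end{theorem}

For random entries with supports $U$ and $V$, the disk $r\D$ thus lies almost surely in $\spec A=\spec A_+$. But no finite section of any realisation, with Dirichlet or periodic boundary conditions, has an eigenvalue in it.

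\begin{corollary}\label{cor:main}
Let $U$, $V_k$ and $r$ be as in Theorem \ref{thm:main}.

{\bf a)} The map $V\mapsto\Sigma(U,V)$ on nonempty compact sets is discontinuous in the Hausdorff metric.

{\bf b)} Consider algorithms that access a compact set $V$ by requesting finitely many approximations to it, each with a positive Hausdorff tolerance. No such algorithm returns, for every $V$, a set within Hausdorff distance $r/3$ of $\Sigma(U,V)$.

{\bf c)} If $A_k$ is pseudoergodic over the finite sets $U$ and $V_k$, then
\[
\sup_k\|A_k\|<\infty,\qquad {\rm dist}(0,\spec A_k)\ge r,\qquad \|A_k^{-1}\|\to\infty .
\]
\end{corollary}

Our set $V$ is infinite, and $U$ is specially constructed. The theorem does not decide the density question for finite $V$, in particular for the Feinberg--Zee matrix, or for $U=\{1\}$.

{\bf Main techniques.} We build longer and longer strings of entries whose transfer matrices are almost independent of $\lambda\in r\D$ and grow subexponentially. This gives a). Ten strings of one generation are glued together, by new diagonal entries, to form ten strings of the next.

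The first difficulty is that the entries can also be combined in every unintended order. We deal with this by invariant sets of M\"obius maps, in the spirit of value sets for continued fractions \cite{LW} and of multicones \cite{ABY}. The intended orbits run along the boundary of such a set, and any departure from them falls into its interior (Section \ref{sec:glue}).

The second difficulty is that glueing magnifies the remaining dependence on $\lambda$. To cancel it, we form blocks that act as translations by prescribed multiples of $\lambda^i$, and we use them to remove many Taylor coefficients exactly (Section \ref{sec:step}). High powers of $\lambda$ are obtained from commutators, an idea familiar from the Solovay--Kitaev theorem \cite{DN}. So many coefficients are removed that the disk has to shrink only by a summable amount.

\section{Spectra and Traps}

We first express membership of $\Sigma$ in terms of determinants.

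\begin{lemma}\label{lem:det}
We have $\lambda\notin\Sigma(U,V)$ iff all $\lambda-F$, $F\in\Jfin(U,V)$, are invertible and the diagonal entries of their inverses are uniformly bounded. In that case there are $c>0$ and $q>1$ with $|\det(\lambda-F)|\ge cq^n$ for all such $F$ of size $n$.
\end{lemma}

\begin{proof}
Necessity follows from Proposition \ref{prop:CWL}. Suppose that the diagonal entries are bounded by $b\ge1$. For $A\in J(U,V)$ and $i<k$, let $\sD(i,k)$ be the determinant of the section of $\lambda-A$ on $\{i+1,\dots,k-1\}$, with $\sD(i,i+1)=1$ and $\sD(i,i)=0$. The $j$th diagonal entry of the inverse of this section is $g=\sD(i,j)\sD(j,k)/\sD(i,k)$. Since
\[
\frac1g\ =\ \lambda-v_j-u_j\frac{\sD(i,j-1)}{\sD(i,j)}-u_{j+1}\frac{\sD(j+1,k)}{\sD(j,k)},
\]
and both quotients have modulus at most $b$, we have $b'\le|g|\le b$ with a constant $b'>0$.

Fix $k$ and put $m_j=\sD(j,k-1)/\sD(j,k)$ for $j<k$, so that $|m_j|\le b$. Wronskians have constant modulus because $U\subset\T$. Hence
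\[
|m_i-m_j|\ =\ \frac{|\sD(i,j)|}{|\sD(i,k)\sD(j,k)|}\ \ge\ \frac{b'}{|\sD(j,k)|^2},\qquad i<j<k.
\]
The points $m_j$ with $|\sD(j,k)|\le2b$ are therefore uniformly separated, so there are at most $n_0=n_0(b,b')$ of them. Thus some $j\in[k-n_0-1,k)$ has $|\sD(j,k)|>2b$, and then $|\sD(i,k)|\ge2|\sD(i,j)|$ for all $i<j$. Together with $|\sD(i,k)|\ge b^{i-k}$, this gives the exponential lower bound.

Finally, the entries $(j,j')$ and $(j',j)$ of the inverse, with $j<j'$, have modulus
\[
|\sD(i,j)\sD(j',k)/\sD(i,k)|\ \le\ b^2/|\sD(j,j')|.
\]
So the inverses are uniformly bounded, and Proposition \ref{prop:CWL} applies.
\end{proof}

Our transfer matrices are products of the M\"obius involutions
\[
B_u(z)=\frac{u}{z+\lambda/2}-\frac\lambda2\quad(u\in\T),\qquad R_s(z)=s-z\quad(s\in\C).
\]
We call $u$ a {\sl bond}, $s$ a {\sl slot}, and $B_{u_{n+1}}R_{s_n}\cdots R_{s_1}B_{u_1}$ a {\sl word}. The reversed word is the inverse map. Let $F_n$ be the $n\times n$ Jacobi matrix with subdiagonal $u_2,\dots,u_n$ and diagonal $v_j=-s_j$, and put $\sD_n=\det(\lambda-F_n)$. The three-term recurrence for $\sD_n$ shows two things. The word sends $-\lambda/2$ to $u_{n+1}\sD_{n-1}/\sD_n-\lambda/2$, and
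\begin{equation}\label{eq:entry}
\mbox{the lower left entry of its matrix in $SL_2(\C)$ has modulus }|\sD_n|.
\end{equation}

Let $\M$ be a finite family of M\"obius maps and $S$ a finite set of slots. A {\sl trap} for $(\M,S)$ is a compact set $K\subset\C$ with $MR_s(K)\subset\inte K$ for all $M\in\M$ and $s\in S$.

\begin{lemma}\label{lem:trap}
Let $U$ and $V$ be finite. If $((B_u)_{u\in U},-V)$ has a trap containing $-\lambda/2$, then $\lambda\notin\Sigma(U,V)$.
\end{lemma}

\begin{proof}
By compactness, the trap is invariant for all slots within some distance $\delta>0$ of $-V$. The orbit of $-\lambda/2$ stays finite, so $\lambda-F$ is invertible for all $F\in\Jfin(U,V+\delta\overline\D)$. Changing one diagonal entry of $F\in\Jfin(U,V)$ by $h$ multiplies the determinant by $1-hg$, where $g$ is the corresponding diagonal entry of the inverse. Hence $|g|<1/\delta$, and Lemma \ref{lem:det} applies.
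\end{proof}

For sign matrices, the next lemma is due to Hagger \cite{Hagger}.

\begin{lemma}\label{lem:per}
$\Sigma_\pi(U,V)\subset\Sfin(U,V)$.
\end{lemma}

\begin{proof}
The spectrum of a periodic member of $J(U,V)$ is $f^{-1}([-2,2])$, where the nonconstant polynomial $f$ is the trace of the monodromy matrix, normalised to determinant one. If $f(\lambda)=2\cos(\pi j/m)$ with $0<j<m$, then the $m$th power of this matrix is $\pm I$. So a nonzero solution vanishes at two sites, and $\lambda$ is an eigenvalue of a finite section. Such $\lambda$ are dense in $f^{-1}([-2,2])$ because $f$ is open.
\end{proof}

\section{A Glueing Lemma}\label{sec:glue}

In this section we show that a trap for certain long products yields a trap for their factors. We identify M\"obius maps with matrices in $SL_2(\C)$, and call two maps {\sl $\delta$-close} if they have representatives at distance at most $\delta$. Put
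\[
T(y):\zeta\mapsto\zeta+y,\qquad P(Z):\zeta\mapsto\frac{\zeta}{1+Z\zeta},\qquad Q(t):\zeta\mapsto t\zeta .
\]
Then $P(Z)Q(t)=Q(t)P(tZ)$, and
\begin{equation}\label{eq:N}
P(-Y)T(y)P(Y)=I+yN(Y),\qquad N(Y)=\begin{pmatrix}Y&1\\-Y^2&-Y\end{pmatrix}.
\end{equation}
Any three matrices $N(Y)$ with distinct $Y$ form a basis of $\mathfrak{sl}_2(\C)$.

Let $\cP=\{1,\dots,10,\bar1,\dots,\overline{10}\}$, with $\bar{\bar a}=a$. We call its elements {\sl ports}. To each port belongs a point $o_a$ with $\re o_a=1$, and we put $O=\{o_a+o_b:a,b\in\cP\}$.

A {\sl scheme} consists of a finite family $\M$ of M\"obius maps, a finite family $\Sin$ of slots, and one {\sl chain} for each $a\in\cP$. A chain has the following data.
\begin{itemize}\itemsep0mm
\item {\sl Steps} $G_{a,1},\dots,G_{a,n_a}$. The first belongs to $\M$, and the others have the form $MR_s$ with $M\in\M$ and $s\in\Sin$. We put $M'_a=G_{a,n_a}\cdots G_{a,1}$ and $\M'=(M'_a)_{a\in\cP}$.
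\item Local coordinates $\zeta_{a,0}=z-o_a$ and $\zeta_{a,j}=(x_{a,j}-z)/\nu_{a,j}$, $1\le j\le n_a$, with {\sl nodes} $x_{a,j}\in\C$ and {\sl normals} $\nu_{a,j}\in\T$. The last coordinate is $\zeta_{a,n_a}=o_{\bar a}-z$.
\item {\sl Reference maps} $Q(t_{a,j})P(Z_{a,j})$ with $t_{a,j}>0$ and $\re Z_{a,j}>0$. We put $d_{a,j}=t_{a,1}\cdots t_{a,j}$.
\end{itemize}
Let $\Delta_{a,j}$ be the closed disk that has diameter $[0,t_{a,j}/\re Z_{a,j}]$ in the coordinate $\zeta_{a,j}$. It is the image of the closed right half-plane, including $\infty$, under the reference map. For $\Lambda\ge2$ put
\[
E_{a,j}=\{z:\re\zeta_{a,j}\ge1/\Lambda,\ |\zeta_{a,j}|\le\Lambda\}.
\]
The scheme is {\sl $(\Lambda,\tau)$-good} if there are compact sets $K^\circ$ and $H_{a,j}$, $1\le j\le n_a$, with union $H$, such that the following hold.
\begin{itemize}\itemsep0mm
\item[(G1)] All of $n_a$, $t_{a,j}^{\pm1}$, $|Z_{a,j}|$, $1/\re Z_{a,j}$, $d_{a,j}$ and $1/d_{a,n_a}$ are at most $\Lambda$.
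\item[(G2)] As a map from $\zeta_{a,j-1}$ to $\zeta_{a,j}$, each step is $\tau$-close to its reference map. Each chain has an orbit whose local coordinates $\xi_0,\dots,\xi_{n_a}$ satisfy $|\xi_j|\le\tau$.
\item[(G3)] $H_{a,j}$ contains the closed $1/\Lambda$-neighbourhood of $\Delta_{a,j}$. On $K^\circ$, and on $H_{a,j}$ for $j<n_a$, we have $\re z\le1-1/\Lambda$.
\item[(G4)] Let $1\le j<n_a$. Every point of $K^\circ$, and of $H_{b,i}$ with $(b,i)\ne(a,j)$, lies in $E_{a,j}$ or is mapped by $G_{a,j+1}$ into $\inte K^\circ$.
\item[(G5)] Let $M\in\M$. Then $MR_s(H)\subset\inte K^\circ$ if $s\in\Sin$ and $MR_s$ is not one of the steps $G_{a,j}$, $j\ge2$. The same holds if ${\rm dist}(s,O)\le\tau$ and $M$ is not a first step.
\end{itemize}
Note that (G1) allows the intermediate products $d_{a,j}$ to be very small.

\begin{lemma}\label{lem:glue}
There is an absolute constant $C_0$ with the following property. Take a $(\Lambda,\tau)$-good scheme with $0<\tau\le\Lambda^{-C_0}$, a finite set $S$ of slots within distance $\tau$ of $O$, and a trap $K'$ for $(\M',S)$. Put $I_0=\{\re z\ge1+\Lambda^{-20}\}\cup\{\infty\}$, and suppose that
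\begin{equation}\label{eq:Kprime}
K'\subset\bigcup_aH_{a,n_a},\qquad \re z\le1+\tau\ \mbox{ on }K',\qquad \bigcup_aM'_a(I_0)\subset\inte K' .
\end{equation}
Then $(\M,\Sin\cup S)$ has a trap $K$ with $K^\circ\subset K\subset H$.
\end{lemma}

\begin{proof}
Call a quantity small if it is $O(\Lambda^C\tau)$ with absolute constants. Fix a chain and drop the index $a$. In the coordinates $\zeta_j-\xi_j$, the $j$th step fixes $0$. It therefore equals $Q(\tilde t_j)P(\tilde Z_j)$, where $\tilde t_j-t_j$ and $\tilde Z_j-Z_j$ are small. With $\tilde d_j=\tilde t_1\cdots\tilde t_j$, also $\tilde d_j/d_j-1$ is small. In the coordinates $y_j=\tilde d_j/(\zeta_j-\xi_j)$, the step is a translation:
\begin{equation}\label{eq:y}
y_j=y_{j-1}+\tilde d_{j-1}\tilde Z_j,\qquad
|\tilde d_{j-1}\tilde Z_j|\le2\Lambda^2,\qquad
\re(\tilde d_{j-1}\tilde Z_j)\ge\frac{d_{j-1}}{2\Lambda}.
\end{equation}
The orbit of $\xi_0-3\tau$ has $|y_j|\ge1/(4\tau)$, so its local coordinates are small as well. We replace $(\xi_j)$ by this orbit. The above estimates remain valid, and now $\re\xi_0\le-2\tau$.

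Put $I_1=I_0\cup\bigcup_{s\in S}R_s(K')$. Then $\re y_0\ge0$ on $I_1$, and $\re y_j\ge0$ on $E_j$. By \eqref{eq:y}, the $j$th step maps $\{\re y_{j-1}\ge0\}$ onto a disk inside $\{\re y_j\ge0\}$. This disk lies within a small distance of $\Delta_j$, hence in $\inte H_j$. So an orbit that starts in $I_1$, or in some $E_i$, lies in $\inte H_j$ at each later node.

An orbit that starts in $I_1$ ends in $\inte K'$, by hypothesis. An orbit that starts in $E_i$, $1\le i<n$, ends with $|y_n|\le4\Lambda^3$ and $\re y_n\ge\Lambda^{-3}/2$. Then $\re(d_n/y_n)\ge\Lambda^{-10}/32$. Since $\zeta_n-d_n/y_n$ is small, the end point satisfies $\re z<1-2\Lambda^{-20}$.

Let $K_{a,1}$ be the closed $\delta$-neighbourhood of $G_{a,1}(I_1)$, and let $K_{a,j+1}$ be that of $G_{a,j+1}(K_{a,j}\cup E_{a,j})$. By compactness, for sufficiently small $\delta>0$,
\[
K_{a,j}\subset H_{a,j},\qquad K_{a,n_a}\subset K'\cup\{\re z\le1-2\Lambda^{-20}\}.
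\]
Put $K=K^\circ\cup K'\cup\bigcup K_{a,j}$. By (G3), $R_s(K)\subset I_1$ for $s\in S$, so that $G_{a,1}R_s(K)\subset\inte K_{a,1}$. By (G4), $G_{a,j+1}(K)\subset\inte K_{a,j+1}\cup\inte K^\circ$. All remaining maps are covered by (G5).
\end{proof}

\section{Systems of Words and the Proof of the Main Results}

We now describe one generation of the construction. The points $o_a$ will be the same for all generations, and they will satisfy
\begin{equation}\label{eq:sidon}
o_a+o_b=o_{a'}+o_{b'}\quad\Longrightarrow\quad\{a,b\}=\{a',b'\}.
\end{equation}
For a large number $\ell$ put
\[
\eps=e^{-\ell^3},\qquad\eta=\eps^{3/2},\qquad\alpha_a=e^{-(a+2)\ell}\quad(a=1,\dots,10).
\]
We write $O^*(x)$ for a quantity of norm at most $e^{C\ell}x$. The constants $C$, and the meaning of ``$\ell$ is large'', depend only on the points $o_a$ and on the fixed choices in Section \ref{sec:start}.

An {\sl $(\ell,r)$-system} $\M$ consists of words $M_1,\dots,M_{10}$, their reversals $M_{\bar a}=M_a^{-1}$, a number $t\in[1+1/\ell,\ell]$, and radii $\rho_a\in[e^{-\ell},1]$, $a\in\cP$. With $g_a=o_a-\rho_a$ and $t_a=\rho_{\bar a}/\rho_a$, we require the following for $a=1,\dots,10$.
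\begin{itemize}\itemsep0mm
\item $t_7=1/t$, $t_8=t$, and $t_a=1$ otherwise.
\item For $|\lambda|<r$, the map $M_a$ is $\eta$-close to its {\sl model}
\begin{equation}\label{eq:model}
z\ \mapsto\ g_{\bar a}+\frac{\rho_a\,(\rho_{\bar a}-\chi_a\eps\lambda/r)\,e^{\ri\alpha_a}}{z-g_a},
\end{equation}
where $\chi_9=1$, $\chi_{10}=-1$, and $\chi_a=0$ otherwise.
\end{itemize}
Words $7$ and $8$ will contract and expand, and words $9$ and $10$ will supply the function $\lambda$. The other six serve to keep different nodes apart.

Let $D_a(\gamma)=\{z:|z-g_a|\le\rho_a+\gamma\}$. If $|z-g_a|\ge\rho_a+\gamma$ with $\gamma\ge0$, or $z=\infty$, then $|M_az-g_{\bar a}|\le\rho_{\bar a}/(1+\gamma)+O^*(\eps)$. So for large $\ell$, $|\lambda|<r$ and $a\in\cP$,
\begin{equation}\label{eq:deep}
|z-g_a|\ge\rho_a+e^{-\ell/2}\quad\Longrightarrow\quad M_az\in\inte D_{\bar a}(-e^{-2\ell}).
\end{equation}
A finite set $S$ is {\sl $\ell$-narrow} if its points lie within $e^{-\ell}$ of $O$. A trap $K$ for $(\M,S)$ is {\sl admissible} if
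\[
\bigcup_aD_a(-e^{-2\ell})\ \subset\ K\ \subset\ \bigcup_aD_a(e^{-2\ell}).
\]
The next two propositions are proved in Sections \ref{sec:start} and \ref{sec:step}.

\begin{proposition}\label{prop:start}
There are points $o_a$ satisfying \eqref{eq:sidon} such that, for every large $\ell$, there is an $(\ell,r)$-system $\M$, for some $r>0$, with the following property. Let $U$ and $\Sin$ be the sets of bonds and slots in its words. If $|\lambda|<r$, $S$ is $\ell$-narrow, and $(\M,S)$ has an admissible trap, then $((B_u)_{u\in U},\Sin\cup S)$ has a trap containing $-\lambda/2$.
\end{proposition}

\begin{proposition}\label{prop:step}
Let $\ell$ be large, let $\M$ be an $(\ell,r)$-system, and put $r'=(1-1/\ell)r$. Then there are an $\ell$-narrow set $\Sin$ and an $(\ell^2,r')$-system $\M'$ such that:

{\bf a)} each word of $\M'$ consists of more than $\ell^8$ words of $\M$, joined by slots from $\Sin$;

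{\bf b)} if $|\lambda|<r'$, $S$ is $\ell^2$-narrow, and $(\M',S)$ has an admissible trap, then so has $(\M,\Sin\cup S)$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $\ell_0$ large, and take $\M_0$, $r_0$, $U$ and $S_0=\Sin$ from Proposition \ref{prop:start}. Put $\ell_{k+1}=\ell_k^2$ and $r_{k+1}=(1-1/\ell_k)r_k$. Proposition \ref{prop:step} yields $(\ell_k,r_k)$-systems $\M_k$ and $\ell_k$-narrow sets $S_{k+1}$. Put
\[
r=\lim r_k>0,\qquad V_k=-(S_0\cup\dots\cup S_k).
\]
Then $V$ is compact, and its accumulation points lie in the finite set $-O$. Let $|\lambda|<r$.

c) The pair $(\M_k,\varnothing)$ trivially has an admissible trap. By downward induction, so has $(\M_j,S_{j+1}\cup\dots\cup S_k)$ for $j=k-1,\dots,0$. Now apply Proposition \ref{prop:start} and Lemma \ref{lem:trap}.

b) Each $F\in\Jfin(U,V)$ is a limit of matrices of the same size in $\bigcup_k\Jfin(U,V_k)$. By c) and Proposition \ref{prop:CWL}, these have no eigenvalue in the open set $r\D$. Hence neither has $F$. Lemma \ref{lem:per} gives the claim for $\Sigma_\pi$.

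a) The first word of $\M_{k+1}$ corresponds to a matrix $F\in\Jfin(U,V)$ of size at least $\ell_k^8-1$. By \eqref{eq:entry} and \eqref{eq:model}, $|\det(\lambda-F)|\le\exp(\ell_k^2)+1$. As $k\to\infty$, this rules out the exponential lower bound in Lemma \ref{lem:det}. So $\lambda\in\Sigma(U,V)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
We have $V_k\to V$, while $\Sigma(U,V_k)$ and $\Sigma(U,V)$ are at Hausdorff distance at least $r$. This proves a).

For b), run the algorithm on $V$ and answer each request with half the permitted error. For large $k$, the same answers are valid for $V_k$. The output cannot be correct for both sets.

For c), only the last claim needs proof. By Proposition \ref{prop:CWL} b), $\|A_k^{-1}\|$ is nondecreasing. If it were bounded, then by continuity all $F\in\Jfin(U,V)$ would have uniformly bounded inverses. This contradicts $0\in\Sigma(U,V)$.
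\end{proof}

\section{The First System}\label{sec:start}

This section proves Proposition \ref{prop:start}. We first construct words whose derivative with respect to $\lambda$ vanishes at $\lambda=0$, and then perturb them.

\subsection{Angles}

For $\theta=(\theta_1,\dots,\theta_{n-1})\in\R^{n-1}$ put
\[
\Psi(\theta)=\tfrac12N(0)+\sum_{j=1}^{n-1}e^{-\ri\theta_j}N(j)+\tfrac12N(n).
\]
The equation $\Psi=0$ says that the three corresponding sums with $(j/n)^k$ in place of $N(j)$, $k=0,1,2$, vanish. To solve it, let $n\in4\N$ and try
\[
e^{-\ri\theta_j}=\ri^j\exp\big(\ri q_{j\bmod4}(j/n)\big),
\]
where $q_0,q_1$ are real polynomials of degree at most two and $q_2=q_3=0$. After division by $n$, the three sums converge, locally in $C^1$ as functions of $(q_0,q_1)\in\R^6$, to
\[
\frac14\int_0^1\big(e^{\ri q_0(x)}+\ri e^{\ri q_1(x)}-1-\ri\big)x^k\,dx,\qquad k=0,1,2.
\]
This map vanishes at $0$ and has an invertible derivative there. So for large $n$ there is a zero $\theta^*$ of $\Psi$, and $\max_j|e^{-\ri\theta^*_j}-\ri^j|\to0$ as $n\to\infty$.

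The real linear combinations of the components of $d\Psi$ at $\theta^*$ are the forms
\[
\sum_j\im\big(q(j/n)e^{-\ri\theta_j^*}\big)\,d\theta_j,
\]
where $q$ is a complex polynomial of degree at most two. The mean square of the coefficients tends to $\frac12\int_0^1|q|^2$, uniformly for normalised $q$. So we can fix a large $n\ge8$ such that every $q\ne0$ gives more than four nonzero coefficients. Then $\Psi$ is a submersion at $\theta^*$. Moreover, no nonzero linear form in at most four coordinates vanishes on the tangent space of $\Psi^{-1}(0)$ at $\theta^*$.

Choose ten zeros $\theta_a=(\theta_{a,j})$ near $\theta^*$, and put $\theta_{a,0}=\theta_{a,n}=0$. We call $0$ and the $\theta_{a,j}$, $0<j<n$, the {\sl junctions}. By the last observation, a generic choice has the following property:
\begin{equation}\label{eq:generic}
\mbox{different unordered pairs of junctions have different sums modulo }2\pi.
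\end{equation}
Repetition within a pair is allowed. In particular, the junctions are distinct modulo $2\pi$.

\subsection{Words}

Let $\kappa\ge0$ be small. Fix $a\in\{1,\dots,10\}$ and suppress it in the indices. Put $\kappa_j=(-1)^{j-1}3^a\kappa$ for $j=1,2$, and $\kappa_j=(-1)^{j-1}3^{a+10}\kappa$ for $3\le j\le n$. Give the junction $\theta_j$ the {\sl height} $h_j=1$ if $j$ is even, and $h_j=1/(1+\kappa_j^2)$ if $j$ is odd. Define
\begin{align*}
x_j&=h_je^{\ri\theta_j}(1+\ri\kappa_j),& u_j&=x_jx_j',\\
x'_j&=h_{j-1}e^{\ri\theta_{j-1}}(1+\ri\kappa_j),& s_j&=x_j+x'_{j+1}.
\end{align*}
Then $|u_j|=1$. Let $M_a=B_{u_n}R_{s_{n-1}}\cdots R_{s_1}B_{u_1}$, and put
\[
o_a=x_1'=1+\ri3^a\kappa,\qquad o_{\bar a}=x_n=1-\ri3^{a+10}\kappa .
\]
For $\kappa>0$ these points satisfy \eqref{eq:sidon}, because a nontrivial combination of distinct powers of $3$ with integer coefficients in $[-2,2]$ is nonzero.

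We regard $M_a$ as a chain over the family $(B_u)$, with nodes $x_j$ and normals $e^{\ri\theta_j}$. Its reversal is a chain with nodes $x_j'$ and normals $e^{\ri\theta_{j-1}}$. At $\lambda=0$, the $j$th step of $M_a$ is, in local coordinates,
\[
Q(h_j/h_{j-1})\,P\big(1/(h_{j-1}(1+\ri\kappa_j))\big).
\]
The steps of the reversal have the same form, with $h_j$ and $h_{j-1}$ interchanged. We take these as the reference maps.

Let $\Phi(\lambda)$ denote $M_a$ in local coordinates. Since the $\kappa_j$ come in opposite pairs,
\[
\Phi(0)=P(Z_a),\qquad Z_a=\sum_{j=1}^n\frac1{1+\kappa_j^2},
\]
whatever the angles are. The parameter $\lambda$ inserts $T(\lambda e^{-\ri\theta_j})$ at each inner node and $T(\lambda/2)$ at both ends. By \eqref{eq:N}, $\Phi(0)^{-1}\Phi'(0)=\Psi(\theta)$ when $\kappa=0$. By the implicit function theorem, for small $\kappa>0$ we can adjust the angles so that $\Phi'(0)=0$, keeping \eqref{eq:generic}.

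Now also allow corrections $s_j\mapsto s_j+\sigma_je^{\ri\theta_j}$ for $j=1,2,3$. At $\kappa=0$, the logarithmic derivative of $\Phi(0)$ with respect to $\sigma_j$ is $N(j)$. Hence, for small $\kappa$,
\begin{equation}\label{eq:subm}
(\theta,\sigma)\ \mapsto\ \big(\Phi(0),\Phi(0)^{-1}\Phi'(0)\big)\in SL_2(\C)\times\mathfrak{sl}_2(\C)
\end{equation}
is a submersion at the chosen angles and $\sigma=0$. Its value there is $(P(Z_a),0)$.

\subsection{The scheme is good}

Let $\lambda=0$ and $\sigma=0$. Let $\Pi$ be the intersection of the half-planes $\re(e^{-\ri\phi}z)\le h$, over all junctions $\phi$ with their heights $h$. This is a compact convex polygon with $0$ in its interior. We say that $s_j$ belongs to the junction $\theta_j$, that the elements of $O$ belong to the junction $0$, and that $u_j$ has the ends $\theta_{j-1}$ and $\theta_j$.

If $s$ belongs to $\phi$, then $\re(e^{-\ri\phi}s)=2h$. So $B_uR_s(\Pi)$ lies in the disk with diameter $[0,ue^{-\ri\phi}/h]$. At $\kappa=0$, this disk lies in $\overline\D$ and meets $\T$ only at the angle $\phi_1+\phi_2-\phi$, where $\phi_1,\phi_2$ are the ends of $u$. By \eqref{eq:generic}, this angle is a junction only if $\phi$ is an end of $u$. In that case the disk is one of the $\Delta_{a,j}$, which for every $\kappa$ is tangent at its node to the line of the other end.

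Hence we can fix $\kappa>0$ so small that
\begin{itemize}\itemsep0mm
\item $B_uR_s(\Pi)\subset\inte\Pi$ unless $s$ belongs to an end of $u$;
\item $\Delta_{a,j}\subset\inte\Pi\cup\{x_{a,j}\}$ for all $a\in\cP$ and all $j$;
\item $\re z<1$ on $\Delta_{a,j}$ for $j<n$.
\end{itemize}
The nodes of all twenty chains are distinct, since $\kappa_j\ne\kappa_{j+1}$ and the $o_a$ are distinct. The step $G_{a,j+1}$ maps $\Pi$ into $\Delta_{a,j+1}$, and only $x_{a,j}$ goes to $x_{a,j+1}$. So $G_{a,j+1}(\Delta_{b,i})\subset\inte\Pi$ whenever $(b,i)\ne(a,j)$.

Choose $\delta>0$ so that the interior of $K^\circ=(1-\delta)\Pi$ contains these images and those in the first item above. Let $H_{a,j}$ be the closed $1/\Lambda$-neighbourhood of $\Delta_{a,j}$. Fix $\Lambda$ large, so that in particular $K^\circ\subset E_{a,j}$, and then fix a small $\tau\le\Lambda^{-C_0}$. The scheme is now $(\Lambda,\tau)$-good. It remains so, with the same coordinates, reference maps and sets, after sufficiently small changes of the bonds, the slots and $\lambda$.

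\begin{proof}[Proof of Proposition \ref{prop:start}]
Put $t=1+1/\ell$ and $r=\ell\eps$. For $a=1,\dots,10$ put $\rho_a=1/Z_a$ and $\rho_{\bar a}=t_a/Z_a$. As $\ell\to\infty$, the value and logarithmic derivative at $\lambda=0$ of the model \eqref{eq:model}, in local coordinates, tend to $(P(Z_a),0)$. By \eqref{eq:subm}, both can be matched exactly by a change of $(\theta,\sigma)$ that tends to zero. The bonds stay in $\T$ and the $o_a$ do not move. The remaining error on $r\D$ is $O(r^2)$, which is less than $\eta$. So we have an $(\ell,r)$-system, and the scheme is good for $|\lambda|<r$.

An admissible trap satisfies \eqref{eq:Kprime} for large $\ell$. The first condition holds because $\rho_{\bar a}$ is close to $1/n$, while $\Delta_{a,n}$ has radius at least $1/2$. The second holds because $e^{-2\ell}\le\tau$, and the third follows from \eqref{eq:deep}. Lemma \ref{lem:glue} gives a trap that contains $K^\circ$, and hence $-\lambda/2$.
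\end{proof}

\section{From One System to the Next}\label{sec:step}

This section proves Proposition \ref{prop:step}. Fix an $(\ell,r)$-system and put $\mu=\lambda/r$. All estimates are uniform for $\mu\in\D$.

\subsection{Routes}

Let $b_1\dots b_n$ be a string of letters from $\{1,\dots,10\}$. Put $p_0=0$ and $p_j=\alpha_{b_j}-p_{j-1}$. We join the words $M_{b_1},\dots,M_{b_n}$, applied in this order, by the slots
\begin{equation}\label{eq:slot}
s_j=g_{\bar b_j}+g_{b_{j+1}}+(\rho_{\bar b_j}+\rho_{b_{j+1}}+\sigma_j)e^{\ri p_j},\qquad 0<j<n.
\end{equation}
The {\sl corrections} $\sigma_j=O(\eps^{1/4})$ will be chosen below and do not depend on $\lambda$. We put $\sigma_0=0$.

The node with {\sl label} $(b,p)$ is the point $g_b+\rho_be^{\ri p}$ with normal $e^{\ri p}$. We give the new word the nodes $(\bar b_j,p_j)$, and its reversal the nodes $(b_j,p_{j-1})$, $1\le j\le n$. Substitution in \eqref{eq:model} shows that, in local coordinates and with $b=b_j$, the $j$th step is $O^*(\eta)$-close to
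\begin{equation}\label{eq:local}
\zeta\ \mapsto\ \frac{t_b(\zeta+\sigma_{j-1})+\chi_b\eps\mu}{1+(\zeta+\sigma_{j-1})/\rho_b}.
\end{equation}
The important point is that \eqref{eq:local} does not involve the $p_j$. In either direction, we give a step with word $M_b$, $b\in\cP$, the reference map $Q(t_b)P(1/\rho_b)$. The step is $O^*(\eps^{1/4})$-close to it.

For $a\in\{1,\dots,10\}$ let $(a_1,a_2,a_3)=(4,5,6)$ if $a\le3$, and $(a_1,a_2,a_3)=(1,2,3)$ otherwise. For $f\in\{7,8,9,10\}$, the {\sl move} $[f]$ is the string $ffa_1a_2$. The word $M'_a$ will be given by a {\sl route}
\begin{equation}\label{eq:route}
a\ \,a_1a_2\ [f_1]\cdots[f_h]\ (a_2a_3)^{h+1}\,(a_3a_1)^{h+1}\ a .
\end{equation}

\begin{lemma}\label{lem:route}
Choose one route for each $a$, of length at most a fixed power of $\ell$. Then $p_n=0$ on each route, and the slots \eqref{eq:slot} form an $\ell$-narrow set. If two different nodes of the twenty chains have labels $(b,p)$ and $(b,p')$, then $|p-p'|\ge\frac12e^{-12\ell}$.
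\end{lemma}

\begin{proof}
First treat $\alpha_1,\dots,\alpha_{10}$ as a basis of $\Z^{10}$. We have $p_1=\alpha_a$, and a pair of letters $bb'$ adds $\alpha_{b'}-\alpha_b$. So the $p_j$ with odd $j$ travel once round a lattice triangle, pausing at each pair $ff$, and return to $\alpha_a$. Hence $p_n=0$.

The ten triangles are disjoint. Indeed, the sum of the first three coordinates is $1$ for $a\le3$ and $0$ for $a>3$. Within either group, the triangle of $a$ is singled out by its $a$th coordinate.

A label determines the direction of the chain and the triple $(b_j,p_{j-1},p_j)$. The coordinate sum of $p_j$ is $1$ for odd $j$ and $0$ for even $j$. So the label also determines a point on one triangle, and whether the letter $b_j$ arrives at or leaves that point. By \eqref{eq:route}, the letters arriving at a given point are distinct, and so are those leaving it. Hence all labels are formally distinct.

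Now insert the numerical values. The $p_j$ are integer combinations of the $\alpha_b$ with coefficients bounded by a power of $\ell$. A nonzero combination of this kind has modulus between $\frac12e^{-12\ell}$ and $e^{-2\ell}$. This gives the remaining claims.
\end{proof}

\subsection{Blocks that produce monomials}

The following algebraic lemma lets us multiply translations.

\begin{lemma}\label{lem:mult}
For each integer $\beta\ge2$ there are $L\in\N$ and $\gamma_0,\dots,\gamma_{L-1}\in\C$ such that, as $w=(w_0,\dots,w_{\beta-1})\to0$,
\begin{multline*}
T(\gamma_{L-1}w_{L-1})\,P(1)\cdots P(1)\,T(\gamma_1w_1)\,P(1)\,T(\gamma_0w_0)\\
=P(L-1)\,T(w_0w_1\cdots w_{\beta-1})+O(|w|^{2\beta}).
\end{multline*}
Here the indices of $w$ are read modulo $\beta$.
\end{lemma}

\begin{proof}
Let $\mathcal R$ be the ring $\C[w]$ modulo all terms of degree at least $2\beta$, and let $\mathfrak m$ be its maximal ideal. The kernel $\Gamma$ of $SL_2(\mathcal R)\to SL_2(\C)$ is a connected unipotent algebraic group with Lie algebra $\mathfrak{sl}_2\otimes\mathfrak m$. Consider its subgroups
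\[
\Gamma_j=\{I+\gamma w_jN(j):\gamma\in\C\}.
\]
The Lie algebras of any $3\beta$ consecutive $\Gamma_j$ span the degree one part of $\mathfrak{sl}_2\otimes\mathfrak m$. This part generates the whole Lie algebra, because $[\mathfrak{sl}_2,\mathfrak{sl}_2]=\mathfrak{sl}_2$. So these subgroups generate $\Gamma$ \cite[\S7.5]{Humphreys}.

The Zariski closures of $\Gamma_{n-1}\cdots\Gamma_0$ are irreducible and increasing, so they are eventually constant. Their final value is invariant under left multiplication by $\Gamma_j$ for all large $j$, and hence equals $\Gamma$. Fix a large $n$ divisible by $\beta$. Then $\Gamma_{n-1}\cdots\Gamma_0$ and its conjugate $\Gamma_{2n-1}\cdots\Gamma_n$ are dense and constructible, so each contains a dense open set. The product of two dense open sets is the whole group \cite[\S7.4]{Humphreys}. Thus $T(w_0\cdots w_{\beta-1})\in\Gamma_{2n-1}\cdots\Gamma_0$. By \eqref{eq:N}, this is the claim with $L=2n$.
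\end{proof}

Fix $\beta=3^{16}$ and the corresponding $L$ and $\gamma_j$. Put
\[
m=\lceil\tfrac12\log_3\ell\rceil,\qquad \delta_k=\eps^{3^{-k}/5}.
\]
Then, for large $\ell$,
\begin{equation}\label{eq:sizes}
\ell^8\le\beta^m\le\beta\ell^8,\qquad \delta_k^{1/(2\beta)}\le e^{-4\ell^2}\quad(0\le k\le m).
\end{equation}
A {\sl block} is a string of moves. Its map is the composition of its steps in local coordinates, and its reference map is the composition of their reference maps.

\begin{lemma}\label{lem:block}
For $0\le k\le m$ there are a block $\mathsf b_k$ of at most $(L+1)^k\ell^5$ moves and numbers $c_k,c'_k\in[1,e^{2\ell}]$ with the following properties. The reference map of $\mathsf b_k$ is $P(c_k+c_k')$, and the product of the $t_b$ over any initial segment is at most $1$.

Moreover, let $0\le i\le\beta^k$ be an integer and $|y|\le e^{-\ell^2}$. Then there are corrections of size $O(\eps^{1/4})$ inside $\mathsf b_k$, continuous in $y$, such that wherever the block is placed in a route:

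{\bf a)} its map is $\delta_k$-close to $P(c_k')\,T(y\mu^i)\,P(c_k)$;

{\bf b)} an orbit entering with $|\zeta|\le e^{-\ell^2}$ has $|\zeta|\le e^{-\ell^2/2}$ at every node of the block.
\end{lemma}

With these corrections we say that the block is {\sl tuned} to $y\mu^i$.

\begin{proof}
Each block has the form $[7]^h\,\mathsf c\,[8]^h$, with a {\sl core} $\mathsf c$ and a {\sl gain} $\Theta=t^{2h}\le\ell^2\eps^{-5/4}$. Since $t\ge1+1/\ell$, we have $h\le2\ell^4$. There are no corrections outside the core.

{\sl The outer parts.} An initial segment of $[7]^h$ has a reference map $Q(d)P(c)$ with $1/\Theta\le d\le1$. Summing a geometric series gives $1\le c\le e^{2\ell}-1$. This matrix has norm $O^*(\Theta^{1/2})$. Moving the errors in \eqref{eq:local} to the right end of the product, we find that the true map of the segment is
\begin{equation}\label{eq:ladder}
Q(d)\big(P(c)+O^*(\Theta\eta)\big),\qquad \Theta\eta=O^*(\eps^{1/4}).
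\end{equation}
In the same way, a final segment of $[8]^h$ has the map $(P(c')+O^*(\eps^{1/4}))Q(d)$ with $1\le d\le\Theta$ and $1\le c'\le e^{2\ell}-1$.

From now on let $c$ and $c'$ refer to the whole of $[7]^h$ and $[8]^h$. The core will have a reference map $P(Y)$ with $0<Y\le\Theta$. We put $c_k=c$ and $c_k'=c'+Y/\Theta$, which gives the stated reference map for the block.

Let $\mathsf C$ be the map of the core, and put $\mathsf C^\sharp=Q(\Theta)\mathsf CQ(1/\Theta)$. This conjugation multiplies the upper right entry by $\Theta$ and divides the lower left entry by $\Theta$. Provided that $\mathsf C^\sharp=O^*(1)$, the block has the map
\begin{equation}\label{eq:sandwich}
P(c')\,\mathsf C^\sharp P(c)+O^*(\eps^{1/4}).
\end{equation}
Once a) is known, b) holds outside the core. For the first part this follows from \eqref{eq:ladder}. For the last part, the orbit leaves the block at a point of size $O^*(e^{-\ell^2})$, and we apply the inverses of the final segments.

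{\sl The case $k=0$.} Choose $\Theta\in[\eps^{-5/4},t^2\eps^{-5/4}]$ and $\mathsf c=[9][10]$. Write $y\mu^i=y_0+y_1\mu$ and $Z=1/\rho_{a_1}$. In the move $[9]$, put the correction $\sigma$ before $a_1$ and the correction $y_0/\Theta-\sigma/(1+Z\sigma)$ before $a_2$. Here $\sigma=O(\eps^{1/4})$ is the small solution of
\[
2\eps\Theta\big((1+Z\sigma)^{-2}-1\big)=y_1 .
\]
Then $\mathsf C=P(Y)+O^*(\eps^{1/4})$ with $Y=O^*(1)$.

Follow the point $0$ through \eqref{eq:local}, with errors $O^*(\eta)$. After the two letters $9$ it is $2\eps\mu$. After $a_1a_2$ it is $2\eps\mu(1+Z\sigma)^{-2}+y_0/\Theta$. The move $[10]$ subtracts $2\eps\mu$. So
\[
\mathsf C(0)=y\mu^i/\Theta+O^*(\eta),\qquad\mbox{and hence}\qquad \mathsf C^\sharp=T(y\mu^i)+O^*(\eps^{1/4}).
\]
Now \eqref{eq:sandwich} gives a), since $\delta_0=\eps^{1/5}$. Inside the core, the orbits in b) are $O^*(\eps^{1/4})$.

{\sl From $k$ to $k+1$.} Put $Z=c_k+c_k'$ and $\omega=\delta_k^{1/(2\beta)}$. Choose $\Theta\in[Z\omega^{-\beta},t^2Z\omega^{-\beta}]$, and let the core consist of $L$ copies of $\mathsf b_k$. Write $i=i_0+\dots+i_{\beta-1}$ with $0\le i_l\le\beta^k$, and put
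\[
w_0=\frac{yZ}{\Theta\omega^\beta}\,\omega\mu^{i_0},\qquad w_l=\omega\mu^{i_l}\quad(0<l<\beta).
\]
Then $|w_l|\le\omega$ for all $l$. Tune copy number $j$, $0\le j<L$, to $\gamma_jw_j/Z$. This is allowed by \eqref{eq:sizes}.

Apply Lemma \ref{lem:mult}, conjugated by $Q(1/Z)$. Since $\omega^{2\beta}=\delta_k$ and $w_0\cdots w_{\beta-1}/Z=y\mu^i/\Theta$, we get
\[
\mathsf C=P\big(c_k'+(L-1)Z\big)\,T(y\mu^i/\Theta)\,P(c_k)+O^*(\delta_k).
\]
Both $1/\Theta$ and $\Theta\delta_k$ are $O^*(\delta_k^{1/2})$. So $\mathsf C^\sharp=T(y\mu^i)+O^*(\delta_k^{1/2})$. This gives a), because $\delta_{k+1}=\delta_k^{1/3}$. An orbit as in b) enters each copy of $\mathsf b_k$ at a point of size $O^*(\omega)\le e^{-\ell^2}$, so b) follows by induction.

The constants in $O^*$ do not grow with $k$, since each stage uses only the bounds stated in the lemma. The claims about the length and the initial segments are clear from the construction.
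\end{proof}

\subsection{Cancelling the dependence on $\lambda$}

For each $a$, let the moves in \eqref{eq:route} form $3(\beta^m+1)$ copies of $\mathsf b_m$. The length of the route is greater than $\ell^8$ and at most a fixed power of $\ell$. Its reference map is
\[
\Phi_0=Q(t_a^2)P(Z_a),\qquad \frac1{\rho_a}+\frac{t_a}{\rho_{a_1}}+\frac{t_a}{\rho_a}\ \le\ Z_a=O^*(1).
\]
The lower bound comes from the first two letters and the last one. Define
\[
t'=t^2,\qquad\rho_a'=1/Z_a,\qquad\rho'_{\bar a}=t_a^2/Z_a .
\]
Then $1/\rho'_b\ge1/\rho_b+1/\ell$ for all $b\in\cP$, so that
\begin{equation}\label{eq:radii}
e^{-C\ell}\ \le\ \rho_b'\ \le\ \rho_b-e^{-C\ell}.
\end{equation}
These are permitted parameters for an $(\ell^2,r')$-system. Let $\widehat\Phi(\mu)$ be the corresponding model \eqref{eq:model} in local coordinates. Then $\widehat\Phi=\Phi_0+O^*(e^{-3\ell^2})$ on $\D$.

For $0\le i\le\beta^m$ and $l=0,1,2$, tune copy number $3i+l$ to $y_{i,l}\mu^i$, where $|y_{i,l}|\le e^{-2\ell^2}$. Let $\Phi(y,\mu)$ be the resulting map of the route, and put
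\[
X(y,\mu)=\log\big(\widehat\Phi(\mu)^{-1}\Phi(y,\mu)\big)\in\mathfrak{sl}_2(\C),
\]
using the representative near $I$. This function is holomorphic in $\mu$ and continuous in $y$.

The partial products of reference maps that end outside the copies have norm $O^*(1)$. So Lemma \ref{lem:block} a), \eqref{eq:N} and \eqref{eq:sizes} give
\begin{equation}\label{eq:X}
X(y,\mu)=t_a^{-1}\sum_{i,l}y_{i,l}\,\mu^iN(Y_{3i+l})+O^*(e^{-3\ell^2}).
\end{equation}
Here the $Y_j=O^*(1)$ form an arithmetic progression with difference $t_a(c_m+c_m')\ge1/\ell$.

By \eqref{eq:X} and Cauchy's estimates, the Taylor coefficients of $X(y,\cdot)$ up to degree $\beta^m$ have the form $\mathcal Ly+\mathcal E(y)$. The linear map $\mathcal L$ is block diagonal with $3\times3$ Vandermonde blocks, so $\mathcal L^{-1}=O^*(1)$. The remainder $\mathcal E$ is continuous and $O^*(e^{-3\ell^2})$. Thus $-\mathcal L^{-1}\mathcal E$ maps the polydisk $|y_{i,l}|\le e^{-2\ell^2}$ into itself. By Brouwer's theorem it has a fixed point $y$, which we use to define $M_a'$.

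For this $y$, the function $X$ vanishes at $\mu=0$ to order greater than $\ell^8$, and $\|X\|\le1$ on $\D$. Schwarz's lemma gives
\[
\|X\|\ \le\ (1-1/\ell)^{\ell^8}\ \le\ e^{-\ell^7}\qquad\mbox{for }|\lambda|<r' .
\]
So $M_a'$ is $O^*(e^{-\ell^7})$-close to its model. The accuracy required of an $(\ell^2,r')$-system is only $e^{-3\ell^6/2}$. Hence $\M'$ is such a system. Let $\Sin$ consist of the slots \eqref{eq:slot} of the ten routes. It is $\ell$-narrow by Lemma \ref{lem:route}, and Proposition \ref{prop:step} a) holds.

\subsection{Traps}

\begin{proof}[Proof of Proposition \ref{prop:step} b)]
We show that the scheme formed by $\M$, $\Sin$ and the twenty chains is $(\Lambda,\tau)$-good, where $\tau=e^{-\ell^2/3}$ and $\Lambda=e^{C_1\ell}$ with a sufficiently large constant $C_1$.

{\sl Condition} (G1). On a route we have $d_j\le\ell^2$ by Lemma \ref{lem:block}, and $d_n=t_a^2$. On its reversal the products are $d_{n-j}/d_n\le\ell^4$. The other bounds are immediate.

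{\sl Condition} (G2). The steps are $O^*(\eps^{1/4})$-close to their reference maps. Let $z_j$ be the orbit of $z_0=o_a$ along a route, with local coordinates $\xi_j$. Outside the copies of $\mathsf b_m$, and at their ends, Lemma \ref{lem:block} a) gives $\xi_j=O^*(e^{-2\ell^2})$. So $|\xi_j|\le e^{-\ell^2/2}$ for all $j$, by part b) of that lemma. The points
\[
z_n,\ R_{s_{n-1}}z_{n-1},\ \dots,\ R_{s_1}z_1,\ z_0
\]
form an orbit of the reversed chain. Their local coordinates are $-\xi_n$, then $-(\xi_j+\sigma_j)$ for $j=n-1,\dots,0$.

{\sl Condition} (G3). Put $K^\circ=\bigcup_bD_b(-e^{-2\ell})$. For a node with label $(b,p)$, the disk $\Delta$ has the segment from $g_b$ to the node as a diameter. Let $H_{(b,p)}$ be the closed $1/\Lambda$-neighbourhood of $\Delta$. At a final node, whose label is $(b,0)$, use $\Delta\cup D'_b(0)$ in place of $\Delta$, where $D_b'$ refers to $\M'$. Then $H_{(b,p)}\subset D_b(e^{-2\ell})$.

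By \eqref{eq:radii}, each of these disks touches $D_b(0)$ from inside at the node and has radius $\rho_b-\delta$ with $\delta\ge e^{-C\ell}$. On such a disk,
\[
\re\big(e^{-\ri p'}(z-g_b)\big)\ \le\ \rho_b-\delta\big(1-\cos(p-p')\big).
\]
By Lemma \ref{lem:route}, if $C_1$ is large, then
\begin{equation}\label{eq:sep}
H_{(b,p)}\cup D_b(-e^{-2\ell})\ \subset\ E_{(b,p')}
\end{equation}
for any two different nodes $(b,p)$ and $(b,p')$. Every $(b,0)$ is the label of a final node, so the case $p'=0$ gives (G3).

{\sl Conditions} (G4) {\sl and} (G5). The slot $s_j$ lies within $e^{-\ell}$ of $o_{\bar b_j}+o_{b_{j+1}}$. Let $b,b'$ be ports with $\{b,b'\}\ne\{\bar b_j,b_{j+1}\}$. By \eqref{eq:sidon}, the imaginary part of $s_j-g_b-g_{b'}$ is bounded away from zero, independently of $\ell$. Its real part is at least $\rho_b+\rho_{b'}-e^{-\ell}$. So there is a constant $c>0$ with
\[
|s_j-z-g_{b'}|\ \ge\ \rho_{b'}+c\qquad\mbox{for }z\in D_b(e^{-2\ell}).
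\]
By \eqref{eq:deep}, $M_{b'}R_{s_j}$ maps $D_b(e^{-2\ell})$ into $\inte K^\circ$.

If $b'\notin\{\bar b_j,b_{j+1}\}$, this applies to every $b$ and proves the first part of (G5). Otherwise $M_{b'}R_{s_j}$ is a step of the route or of its reversal. The only port $b$ not covered is then the port of the node at which this step starts, and there \eqref{eq:sep} applies. This proves (G4). The second part of (G5) is void, since every $M_b$ is a first step.

Finally, $e^{-\ell^2}\le\tau\le\Lambda^{-C_0}$ and $\Lambda^{20}\le e^{\ell^2/2}$ for large $\ell$. An admissible trap for $(\M',S)$ therefore satisfies \eqref{eq:Kprime}, by the choice of the sets $H_{(b,0)}$ and by \eqref{eq:deep} for $\M'$. Lemma \ref{lem:glue} gives a trap $K$ for $(\M,\Sin\cup S)$ with $K^\circ\subset K\subset H$. Since $H\subset\bigcup_bD_b(e^{-2\ell})$, this trap is admissible.
\end{proof}

\end{document}
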